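# Rank reversal in the Bayesian cross-validation of multiresponse nonlinear regression models

Claude

*Autonomous unpublished manuscript*

Regression models with a Gaussian likelihood and an unknown covariance matrix can be ranked by the leave-one-out logarithmic score of their posterior predictive density, or of its Student approximation. We ask for which actual error laws this criterion prefers a correct regression function to a wrong one. The errors are i.i.d., centred and independent of the inputs, and the models are Lipschitz with compact parameter sets. For a fixed number of responses, every correct model eventually beats all submodels of any wrong model almost surely if and only if the errors have finite variance. It does so in probability if and only if they lie in the generalized domain of attraction of the normal law. For regularly varying errors of index between 1 and 2, and models with unique best approximations, we obtain the joint limit law of the scores. With one response, models with distinct lacks of fit are then ranked either correctly or exactly backwards, the latter with a positive Poisson–Dirichlet probability, while AIC, BIC and Bayes factors rank them correctly. Finally, for proportionally many responses, light-tailed Gaussian scale mixtures and a family of parameter-free models, we find the exact threshold beyond which the Student criterion ranks small lacks of fit backwards with probability tending to one.

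**Keywords:** multiresponse nonlinear regression; expected utility criterion; pseudo-Bayes factor; domain of attraction; Poisson–Dirichlet distribution

## 1. Introduction

Comparing models through their leave-one-out predictive densities goes back to [1]. Rossi and Vila [2] developed this approach for multiresponse nonlinear regression. They approximate the predictive density by a multivariate Student density, and compare the resulting expected utility criterion with AIC, BIC and least squares cross-validation (CV).

Leave-one-out criteria need not select the smallest of several correct models [3], but they are expected to separate correct models from wrong ones. This expectation rests on their asymptotic equivalence with information criteria [4–6], and on the convergence of score differences to differences of Kullback–Leibler divergences [7]. For a Gaussian likelihood these divergences are finite only when the errors have finite variance.

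The sensitivity of the logarithmic score to tails is also well known. Long tails disturb likelihood CV in kernel density estimation [8]. The effect of outliers on leave-one-out comparisons is computed in [9] for linear models with fixed error variance. In [10], contamination is shown to favour a miscentred heavy-tailed density over a well-centred Gaussian one, and bounded scores are proposed. Unequal error scales can mislead Bayesian regression itself [11]. These works do not identify the error laws under which the criterion is consistent, nor the limiting ranking under the other laws.

The present paper addresses both questions, for models that share one error family and differ only in their regression functions. The mechanism comes from the unknown covariance matrix. When a large error is left out, a badly fitting model has the larger estimated covariance and is less surprised by that error. When another observation is left out, the large error dominates the estimated covariance and hides the lack of fit. The first effect can outweigh the second.

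Sections 2 and 3 set out the framework and the criterion, and give a finite-sample form of this mechanism. Section 4 gives necessary and sufficient conditions for consistency, in the spirit of the characterization in [12] for the Student statistic. Section 5 derives the limiting ranking for regularly varying errors. Section 6 treats a case with many responses and light tails. The longer proofs are in Appendix A.

## 2. Regression framework

The data $Z_n=(x_i,y_i)_{i\le n}$ satisfy
$$y_i=f_o(x_i)+\varepsilon_i,\qquad y_i\in\mathbb R^d .$$
A model $M$ postulates that $y_i$ is Gaussian with mean $f(x_i,\theta)$, $\theta\in\Theta$, and unknown precision matrix $\Lambda$. Until Section 6, $d$ is fixed. Let $\mathcal H$ denote the following assumptions.

- $H_1$: The $x_i$ are i.i.d., with a compact support $\mathcal X\subset\mathbb R^l$ containing more than one point, and $f_o$ is continuous.
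- $H_2$: The $\varepsilon_i$ are i.i.d., independent of the inputs, integrable and centred. Their law is not carried by a hyperplane.
- $H_3$: In each model $\Theta\subset\mathbb R^s$ is compact, and $f$ is continuous on $\mathcal X\times\Theta$ and Lipschitz in $\theta$, uniformly in $x$.
- $H_4$: The prior is $\Pi(d\theta)\times\mathcal Wi_d(\Lambda|\nu/2,\Psi/2)$, where $\nu>d-1$ and $\Psi\succ0$ are common to all models. For some $c,s_0>0$, $\Pi$ gives mass at least $cr^{s_0}$ to every ball of radius $r\le1$ centred in $\Theta$.

The Wishart density in $H_4$ is proportional to $|\Lambda|^{(\nu-d-1)/2}e^{-\operatorname{tr}(\Psi\Lambda)/2}$. We write $|\cdot|$ for the determinant, a prime for transposition, and $\preceq$ for the usual order on symmetric matrices. The letters $c,C$ denote positive nonrandom constants whose values may change.

The lack of fit is described by
$$b(x,\theta)=f_o(x)-f(x,\theta),\qquad B(\theta)=\mathbb E[b(x,\theta)b(x,\theta)'].$$
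A model is *correct* if $B(\theta_o)=0$ for some $\theta_o$, and *wrong* otherwise. These terms refer to the regression function only. No identifiability of $\theta$ is required, so neural networks with bounded weights and Lipschitz activations are covered.

## 3. The expected utility criterion

### 3.1. Exact and analytic versions

Let $Z_{n-1}[i]$ be the sample without its $i$th point. The criterion, to be maximized, is
$$\hat U_n=\frac1n\sum_{i=1}^n u_i,\qquad u_i=\log p(y_i|x_i,Z_{n-1}[i]).$$
The *exact* version uses the posterior predictive density under $H_4$. The *analytic* version of [2] uses, for a sample of size $n$, the density $St_d\big(y|f(x,\hat\theta_n),\frac{n+2}{n}\hat\Lambda_n,n+2\big)$ built on the maximum likelihood estimates.

To treat both together, set $\Psi=0$ and $\nu=d+1$ in the analytic version. Put $N=n+\nu$, $r_i=y_i-f(x_i,\theta)$ and
$$S(\theta)=\Psi+\sum_k r_kr_k',\qquad S_i(\theta)=S(\theta)-r_ir_i',$$
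$$h_i(\theta)=r_i'S(\theta)^{-1}r_i,\qquad q_i(\theta)=r_i'S_i(\theta)^{-1}r_i=\frac{h_i(\theta)}{1-h_i(\theta)} .$$
These matrices are almost surely invertible for large $n$ (Appendix A.1). At fixed $\theta$, the Student log-density of $y_i$ is
$$\ell_i(\theta)=\log c_n+\tfrac{N-1}2\log|S_i(\theta)|-\tfrac N2\log|S(\theta)|
=\log c_n-\tfrac12\log|S(\theta)|-\tfrac{N-1}2\log(1+q_i(\theta)),\tag{1}$$
where $c_n$ does not depend on the model.

In the analytic version $u_i=\ell_i(\hat\theta_{[i]})$, where $\hat\theta_{[i]}$ is a minimizer of $|S_i(\theta)|$, chosen measurably from $Z_{n-1}[i]$. In the exact version, integration over $\Lambda$ gives
$$e^{u_i}=c_n\int|S(\theta)|^{-N/2}d\Pi\Big/\int|S_i(\theta)|^{-(N-1)/2}d\Pi .\tag{2}$$

Let $\Pi_i$ and $\Pi_\bullet$ be the posteriors of $\theta$ given $Z_{n-1}[i]$ and $Z_n$. In the analytic version they stand for the point masses at $\hat\theta_{[i]}$ and $\hat\theta_n$.

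**LEMMA 3.1** *In both versions,*
$$\int\ell_i\,d\Pi_i\le u_i\le\int\ell_i\,d\Pi_\bullet .$$
*Hence $\hat U_n\le\sup_\theta V_n(\theta)$, where $V_n(\theta)=n^{-1}\sum_i\ell_i(\theta)$.*

*Proof* By (2), $e^{u_i}=\int e^{\ell_i}d\Pi_i=(\int e^{-\ell_i}d\Pi_\bullet)^{-1}$, and Jensen's inequality applies. In the analytic version, replacing $\hat\theta_{[i]}$ by $\hat\theta_n$ cannot decrease $|S_i(\theta)|$ or increase $|S(\theta)|$. ■

We write $S,S_i,h_i,q_i,\ell_i^o,\hat U_n^o$ for the quantities of the model consisting of $f_o$ alone, for which $r_i=\varepsilon_i$. Note that $\sum_ih_i\le d$.

### 3.2. The effect of $d$ gross errors

Let $e_1,\dots,e_d$ be the canonical basis and $S^c(\theta)=\Psi+\sum_{i>d}r_ir_i'$.

**PROPOSITION 3.2** *Assume $H_3$ and $H_4$, and fix data for which $S^c(\theta)\succ0$ on $\Theta$. Replace $y_k$ by $y_k+Re_k$ for $k\le d$, and let $R\to\infty$. After subtraction of a term common to all models, $n\hat U_n$ tends to*
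$$-\sum_{k\le d}\log\int S^c(\theta)_{kk}^{-(N-1)/2}d\Pi\quad\text{(exact)},\qquad \frac{N-1}2\sum_{k\le d}\log\min_\theta S^c(\theta)_{kk}\quad\text{(analytic)}.$$

*Proof* Uniformly in $\theta$, $|S(\theta)|\sim R^{2d}$ and $|S_i(\theta)|\sim R^{2d}$ for $i>d$. For $k\le d$, divide all rows and columns of $S_k(\theta)$ except the $k$th by $R$ and take a Schur complement. This gives $|S_k(\theta)|\sim R^{2d-2}S^c(\theta)_{kk}$. Substitute in (1) and (2). ■

Thus larger residual sums of squares on the clean data earn a higher score. For $d=1$, the pseudo-Bayes factor $\exp\{n(\hat U_n^1-\hat U_n^2)\}$ tends to the *reciprocal* of the Bayes factor of the clean data. The following sections determine when i.i.d. errors produce such a reversal by themselves.

## 4. Error laws under which the criterion is consistent

Fix $f_o$ and the laws of $x$ and $\varepsilon$. For a correct model $M^1$ and a wrong model $M^2$, consider the event
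$$\hat U_n^1>\sup_{\theta\in\Theta^2}V_n(\theta).\tag{3}$$
The quantity $V_n(\theta)$ is the score of the submodel reduced to one parameter value. By Lemma 3.1, (3) therefore says that $M^1$ beats $M^2$ and all its submodels, whatever their priors on $\theta$.

The criterion is *strongly consistent* if, for every such pair, (3) holds almost surely for all large $n$. It is *weakly consistent* if, for every such pair, the probability of (3) tends to one. Both properties are governed by $q_n^*=\max_iq_i$.

**PROPOSITION 4.1** *Assume $\mathcal H$. If $\mathbb E\|\varepsilon\|^2<\infty$, both versions are strongly consistent. If $q_n^*\to0$ in probability and $\mathbb E\|\varepsilon\|^p<\infty$ for all $0<p<2$, both are weakly consistent.*

For the converse, fix a continuous real function $g$ on $\mathcal X$ with $\mathbb Eg(x)=0$ and $\mathbb Eg(x)^2=1$. Let $M^g$ be the wrong model $f(x,v)=f_o(x)-g(x)v$, $\|v\|=1$.

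**PROPOSITION 4.2** *Under $\mathcal H$ there is a constant $K$ such that, for $M^g$ and both versions,*
$$1_{\{q_n^*\ge K\}}\;\mathbb P\Big(\sup_vV_n(v)\le\hat U_n^o\;\Big|\;\varepsilon_1,\varepsilon_2,\dots\Big)\to0\quad a.s.$$
*When $d=1$, the supremum can be replaced by $V_n(1)$.*

**LEMMA 4.3** *Assume $H_2$.*

*(i) If $q_n^*$ does not tend to zero in probability, then $\limsup_n\mathbb P(q_n^*\ge K)>0$ for every $K$.*

*(ii) If $\mathbb E\|\varepsilon\|^2=\infty$, then $\limsup_nq_n^*=\infty$ a.s.*

The law of $\varepsilon$ is in the *generalized domain of attraction of the normal law* if $A_n\sum_{i\le n}\varepsilon_i$ converges in law to $\mathcal N_d(0,I)$ for some nonrandom matrices $A_n$ [13]. For $d=1$ this is the usual domain of attraction.

**THEOREM 4.4** *Under $\mathcal H$, each version of the criterion is*

*(i) strongly consistent if and only if $\mathbb E\|\varepsilon\|^2<\infty$;*

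*(ii) weakly consistent if and only if the law of $\varepsilon$ is in the generalized domain of attraction of the normal law.*

*When $d=1$, either failure already occurs between the two fixed functions $f_o$ and $f_o-g$.*

*Proof* Maller [14] proved that a full-dimensional law is in this domain of attraction if and only if $\max_i\varepsilon_i'(\sum_k\varepsilon_k\varepsilon_k')^{-1}\varepsilon_i\to0$ in probability. Since $\Psi\preceq\sum_k\varepsilon_k\varepsilon_k'$ eventually, this is equivalent to $q_n^*\to0$ in probability. The condition passes to each coordinate. Each coordinate is then attracted to the normal law, and so has all moments of order below 2. Proposition 4.1 gives sufficiency in (i) and (ii).

Proposition 4.2, bounded convergence and Lemma 4.3(i) give necessity in (ii). If the variance is infinite, Lemma 4.3(ii) provides a subsequence, determined by the errors, along which $q_n^*\ge K$. Along it, the conditional probability that (3) fails for the pair $\{f_o\},M^g$ tends to one. Hence (3) fails infinitely often a.s. ■

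## 5. The limiting ranking under regularly varying errors

We now compare finitely many fixed models $M^1,\dots,M^J$ under two further assumptions.

- $H_5$: For some $a_n\to\infty$, $n\mathbb P(\varepsilon/a_n\in\cdot)$ converges to a measure $\mu$ on the $\mu$-continuity sets bounded away from the origin. The measure $\mu$ is finite on such sets, is not carried by a hyperplane, and satisfies $\mu(t\,\cdot)=t^{-\alpha}\mu$ with $1<\alpha<2$.
- $H_6$: In each model and for each $A\succ0$, all minimizers of $\operatorname{tr}(AB(\theta))$ give the same function $b(\cdot,\theta)=b_A$.

Assumption $H_5$ covers multivariate Student errors with $\alpha$ degrees of freedom, and implies $a_n=n^{1/\alpha+o(1)}$. Assumption $H_6$ holds automatically for correct models. Put $B_A=\mathbb E[b_Ab_A']$, $m(A)=\operatorname{tr}(AB_A)$ and
$$\Delta(A_1,A)=\begin{cases}m(A_1)-m(A)&\text{(exact version)},\\ \operatorname{tr}[(A_1-A)B_{A_1}]&\text{(analytic version)}.\end{cases}$$
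Let $(\xi_k)$ be a Poisson process with intensity $\mu$, ordered by decreasing norm, and set
$$\Xi=\sum_k\xi_k\xi_k',\qquad\Gamma=\Xi^{-1},\qquad\Gamma_k=(\Xi-\xi_k\xi_k')^{-1}.$$

**THEOREM 5.1** *Under $\mathcal H$, $H_5$ and $H_6$, jointly in $j\le J$,*
$$\frac{2a_n^2}{n}\big(\hat U_n^j-\hat U_n^o\big)\ \Rightarrow\ L^j=\sum_k\Delta^j(\Gamma_k,\Gamma)-2m^j(\Gamma).\tag{4}$$
*Under the same assumptions, AIC, BIC, Bayes factors and $\mathrm{CV}_I=\sum_i\|y_i-f(x_i,\hat\theta_{[i]})\|^2$ prefer $M^1$ to $M^2$ with probability tending to one whenever $B^1_A\preceq B^2_A$ and $B_A^1\ne B_A^2$ for all $A\succ0$. In particular, they prefer correct models to wrong ones.*

In several cases $B_A^j=B^j$ does not depend on $A$. This holds for $d=1$, for correct models, and for linear models with the same regressors in every response when $\Theta$ contains the population least squares fit. Then
$$L^j=-\operatorname{tr}(WB^j),\qquad W=2\Gamma-\sum_k(\Gamma_k-\Gamma).\tag{5}$$
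The criterion thus weighs the lack of fit by a random matrix, which need not be positive.

**COROLLARY 5.2** *Under the assumptions of Theorem 5.1:*

*(i) For any wrong $M^j$ and correct $M^k$, the exact version satisfies $\liminf_n\mathbb P(\hat U_n^j>\hat U_n^k)>0$.*

*(ii) $\mathbb P(W\prec0)>0$. Consequently, if the $B^j$ do not depend on $A$, are distinct and satisfy $B^1\preceq\dots\preceq B^J$, both versions satisfy $\liminf_n\mathbb P(\hat U_n^1<\dots<\hat U_n^J)>0$.*

With one response, only two of the $J!$ rankings survive in the limit.

**COROLLARY 5.3** *Under the assumptions of Theorem 5.1, let $d=1$, $J\ge2$ and $B^1<\dots<B^J$. For both versions,*
$$\mathbb P(\hat U_n^1<\dots<\hat U_n^J)\to p(\alpha),\qquad\mathbb P(\hat U_n^1>\dots>\hat U_n^J)\to1-p(\alpha).$$
*Here $p(\alpha)=\mathbb P\big(\sum_kP_k^2/(1-P_k)>1\big)$, where $(P_k)$ has the Poisson–Dirichlet law $PD(a,0)$ with $a=\alpha/2$. Moreover*
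$$\Big(\frac{\sqrt5-1}2\Big)^a\,\frac{\sin\pi a}{\pi a}\le p(\alpha)\le\frac{\sin\pi a}{\pi a}.\tag{6}$$

*Proof* The weights $P_k=\xi_k^2/\Xi$ are $PD(a,0)$, and a size-biased pick from them is $\mathrm{Beta}(1-a,a)$ [15]. By (5), $L^j=(T-2)B^j/\Xi$, where
$$T=\sum_k\frac{\xi_k^2}{\Xi-\xi_k^2}=1+\sum_k\frac{P_k^2}{1-P_k}.$$
Given $(\xi_k^2)_{k\ge2}$, $T$ is a strictly convex function of $\xi_1^2$, whose conditional law is continuous. Hence $\mathbb P(T=2)=0$, and the two limits follow.

The event $T>2$ requires $P_1>1/2$, and is implied by $P_1>(\sqrt5-1)/2$. For $t\ge1/2$ at most one weight exceeds $t$, so
$$\mathbb P(P_1>t)=\frac{\sin\pi a}{\pi}\int_t^1u^{-1-a}(1-u)^{a-1}du=\frac{\sin\pi a}{\pi a}\Big(\frac{1-t}t\Big)^a .$$
This gives (6). ■

The limiting probability of reversal does not depend on the models, their priors or the size of their lack of fit. By (6), $0.20<p(3/2)<0.31$, and $p(\alpha)>1/2$ when $\alpha$ is close enough to 1.

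## 6. A case study with many responses and light tails

When $d$ grows with $n$, reversal no longer needs infinite variance. Suppose that $d/n\to\gamma\in(0,1)$ and $\varepsilon_i=\sigma_i\Sigma^{1/2}z_i$. Here $\Sigma\succ0$, the $z_i$ are standard Gaussian, and the $\sigma_i$ have a fixed law with compact support in $(0,\infty)$. All the $x_i,\sigma_i,z_i$ are independent.

With $g$ as in Section 4, let $\hat U_n(t)$ be the analytic score of the model consisting of the single function $f_o-gv$, where $v$ is nonrandom and $v'\Sigma^{-1}v=t$. Define $\kappa>0$, $H$ and $\beta$ by
$$H=\frac{\kappa\sigma^2}{1+\kappa\sigma^2},\qquad\mathbb EH=\gamma,\qquad\beta=\frac{1+\gamma}{1-\gamma}\cdot\frac{\operatorname{Var}H}{\mathbb E[H(1-H)]}.$$

**THEOREM 6.1** *In this setting, for fixed $t\ge0$ and $w=\kappa t(1-\gamma)/\gamma$,*
$$2\big(\hat U_n(t)-\hat U_n(0)\big)\to\frac{\beta w}{1+w}-\log(1+w)\quad\text{in probability}.$$
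*If $\operatorname{Var}H\le\gamma(1-\gamma)^2/2$, the limit is strictly decreasing in $t$. Otherwise $\beta>1$, and any finite set of these models with distinct values of $w$ in $[0,\beta-1]$ is ranked exactly backwards with probability tending to one.*

Gaussian errors give $\beta=0$. For every $\gamma$, however, some contaminated Gaussian law crosses the threshold. Indeed, if $\sigma=R$ with probability $\gamma$ and $\sigma=1$ otherwise, then $\kappa\to0$ and $\kappa R^2\to\infty$ as $R\to\infty$, so that $\operatorname{Var}H\to\gamma(1-\gamma)$.

For instance, take ten observations per response, with one error in ten multiplied by ten. Then $900\kappa^2+8\kappa=1$, $\operatorname{Var}H\approx0.0462>0.0405$ and $\beta\approx1.29$. The order is reversed throughout $0\le t\le1$.

## 7. Conclusion

Under $\mathcal H$, the criterion is weakly consistent in the sense of (3) exactly when the errors obey a central limit theorem. Under $H_5$ and $H_6$ it can reward lack of fit where AIC, BIC, Bayes factors and $\mathrm{CV}_I$ do not. The Student approximation of [2] is not the cause, since the exact criterion fails as well. The approximation theorems of [2] assume a limiting precision matrix, and are not at issue here.

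These results judge a ranking by the fit of the regression functions. They make no claim about the ranking by the unobserved expected utility. For $d\ge2$, necessity in Theorem 4.4 uses the comparison with all submodels of a wrong model, and Theorem 6.1 is proved only for models without a regression parameter.

## Appendix A: Proofs

### A.1 Preliminary bounds

With $b_i=b(x_i,\theta)$, put $D_i(\theta)=\varepsilon_ib_i'+b_i\varepsilon_i'+b_ib_i'$ and $D=\sum_iD_i$. Then $S(\theta)=S+D$ and $S_i(\theta)=S_i+D-D_i$. Let
$$\delta_n=n^{-1/2}+\sup_\theta\|D(\theta)/n-B(\theta)\|+\max_i\sup_\theta\|D_i(\theta)\|/n,$$
where the suprema run over the models being compared.

The function $D_i$ has mean $B$. Its supremum and its Lipschitz constant are at most $C(1+\|\varepsilon_i\|)$. The uniform law of large numbers, together with $\max_i\|\varepsilon_i\|=o(n)$, gives $\delta_n\to0$ a.s.

If $\mathbb E\|\varepsilon\|^{3/2}<\infty$, the von Bahr–Esseen inequality gives $\mathbb E\|D(\theta)/n-B(\theta)\|\le Cn^{-1/3}$. A net of mesh $r$ bounds the expected supremum by $C(r+r^{-s}n^{-1/3})$. Also $\max_i\|\varepsilon_i\|=O_P(n^{2/3})$. In this case, therefore,
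$$\delta_n=O_P(n^{-c_0})\quad\text{for some }c_0>0.\tag{A1}$$

By $H_2$, $\mathbb E[\varepsilon\varepsilon'1_{\|\varepsilon\|\le t}]\succ0$ for some $t$. Hence, a.s. for large $n$, $S_i\succeq cnI$ for all $i$. It follows that, uniformly in $i$ and $\theta$,
$$(1-C\delta_n)(S_i+nB(\theta))\preceq S_i(\theta)\preceq(1+C\delta_n)(S_i+nB(\theta)),\tag{A2}$$
and likewise without the index $i$. Put
$$F(\theta)=\log\frac{|S(\theta)|}{|S|},\qquad G(\theta)=\log\frac{|S+nB(\theta)|}{|S|},\qquad\lambda_n=\frac n{\operatorname{tr}S}\le C,$$
and define $F_i,G_i$ from $S_i$ in the same way. Since $\log(1+\operatorname{tr}A)\le\log|I+A|\le\operatorname{tr}A$ for $A\succeq0$,
$$F=G+O(\delta_n),\qquad c\lambda_n\operatorname{tr}B\le G\le C\operatorname{tr}B.\tag{A3}$$
The same bounds hold for $F_i,G_i$.

### A.2 Proof of Proposition 4.1

*Wrong model.* Suppose that $q_n^*\le1/2$, so that $\sum_iq_i\le3d/2$. From $\log u\le u-1$,
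$$\log\frac{1-h_i(\theta)}{1-h_i}\le(1+q_i)(h_i-h_i(\theta)).$$
First, $\sum_i(h_i-h_i(\theta))=\operatorname{tr}[\Psi(S(\theta)^{-1}-S^{-1})]=O(1/n)$.

Next let $T=S+nB(\theta)$. We have $\varepsilon_i'T^{-1}\varepsilon_i\le1$ and $b_i'T^{-1}b_i\le C/n$, so (A2) gives $h_i(\theta)\ge\varepsilon_i'T^{-1}\varepsilon_i-C\delta_n$. As $S^{-1}\succeq T^{-1}$,
$$\sum_iq_i(h_i-h_i(\theta))\le\tfrac12\operatorname{tr}(I-ST^{-1})+C\delta_n\le\tfrac12G(\theta)+C\delta_n .$$
By (1), $2(V_n(\theta)-\hat U_n^o)\le-G(\theta)/2+C\delta_n$. Since $\min_\theta\operatorname{tr}B(\theta)>0$, (A3) yields
$$\sup_\theta V_n(\theta)-\hat U_n^o\le-c\lambda_n+C\delta_n .\tag{A4}$$

*Correct model.* In the analytic version $\int F_i\,d\Pi_i\le F_i(\theta_o)=0$. In the exact version, nonnegativity of the Kullback–Leibler divergence of $\Pi_i$ from $\Pi$ gives
$$\int F_i\,d\Pi_i\le-\frac2{N-1}\log\int e^{-(N-1)F_i/2}d\Pi\le C\delta_n .$$
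For the last step, restrict the integral to the ball of radius $1/n$ around $\theta_o$ and use $H_4$ and (A3). In both versions it follows that
$$t_i:=\int\operatorname{tr}B\,d\Pi_i\le C\delta_n/\lambda_n .\tag{A5}$$

By (A2), $q_i(\theta)\le(1+C\delta_n)\{q_i+C(1+\|\varepsilon_i\|)\|b_i\|/n\}$. Therefore
$$\log\frac{1+q_i(\theta)}{1+q_i}\le C\delta_nh_i+C(1+\|\varepsilon_i\|)\|b_i\|/n .$$
Lemma 3.1, (1), (A3) and (A5) now give
$$\hat U_n-\hat U_n^o\ge-C(\delta_n/\lambda_n+Y_n),\qquad Y_n=\frac1n\sum_i(1+\|\varepsilon_i\|)\int\|b(x_i,\theta)\|\,d\Pi_i .\tag{A6}$$

*Finite variance.* Almost surely, $\lambda_n$ has a positive limit and $q_n^*\le C\max_i\|\varepsilon_i\|^2/n\to0$. By compactness, for each $\eta>0$ there is $C_\eta$ such that $\|b(\cdot,\theta)\|_\infty\le\eta+C_\eta\operatorname{tr}B(\theta)$. Thus (A5) implies $Y_n\to0$, and (A4) and (A6) give (3) for large $n$.

*Second case.* The Marcinkiewicz–Zygmund strong law gives $\lambda_n\ge n^{-\eta}$ eventually, for every $\eta>0$. By (A1) and (A5), $\max_it_i\le n^{-c_0/2}$ with probability tending to one. Since $\Pi_i$ is independent of $(x_i,\varepsilon_i)$, the Cauchy–Schwarz inequality gives
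$$\mathbb E\Big[1_{\{t_i\le n^{-c_0/2}\}}(1+\|\varepsilon_i\|)\int\|b(x_i,\theta)\|\,d\Pi_i\Big]\le Cn^{-c_0/4}.$$
Hence $\delta_n$, $\delta_n/\lambda_n$ and $Y_n$ are all $o_P(\lambda_n)$, and (A4) and (A6) conclude the proof. ■

### A.3 Proof of Proposition 4.2

Fix an error sequence for which $S_k\succeq cnI$ for all $k$ and large $n$, and for which $\operatorname{tr}S=o(n^2)$. Integrability makes the last property almost sure. Probabilities now refer to the inputs, and $n$ runs through the integers with $q_n^*\ge K\ge1$.

Choose $i$ with $q_i=q_n^*$. Put $\rho=1/\|\varepsilon_i\|$ and $v=\pm\rho\varepsilon_i$, choosing the sign so that $v=1$ when $d=1$. Let $\tau=nv'S_i^{-1}v$. Then
$$\tau\le C,\qquad n\tau\ge n^2/\operatorname{tr}S\to\infty,\qquad n\rho^2=\tau/q_i\le\tau/K,\qquad\rho\le\sqrt{\tau/n}=o(\tau).$$
Write $g_j=g(x_j)$, $s_k=\sum_{j\ne k}g_j\varepsilon_j$ and $\zeta_k=\|S_k^{-1/2}s_k\|$. We have $\mathbb E\zeta_k^2\le d$, $\zeta_k\le C\sqrt n$, and
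$$S_k(v)=S_k+s_kv'+vs_k'+\sum_{j\ne k}g_j^2\,vv'.$$

*Indices $k\ne i$.* Since $S_k\succeq\varepsilon_i\varepsilon_i'$, we have $v'S^{-1}v\le v'S_k^{-1}v\le\rho^2$. Hence $S_k(v)\succeq(1-2\rho\zeta_k)S_k$. For $K$ large, $\rho\zeta_k\le1/4$, and so
$$q_k(v)\le(1+4\rho\zeta_k)\,r_k'S_k^{-1}r_k\le q_k+2g_k\varepsilon_k'S_k^{-1}v+8\rho\zeta_kq_k+C\rho^2 .$$
Using $S_k^{-1}\varepsilon_k=(1+q_k)S^{-1}\varepsilon_k$, we obtain
$$\sum_{k\ne i}\log\frac{1+q_k(v)}{1+q_k}\le2\sum_{k\ne i}g_k\varepsilon_k'S^{-1}v+8\rho\sum_{k\ne i}\zeta_kh_k+Cn\rho^2\le C\tau/K+o_P(\tau).$$
Indeed, the first sum in the middle is centred with variance at most $\rho^2$, and the second has bounded mean. Similarly,
$$F(v)\le\operatorname{tr}(S^{-1}D)\le C\tau/K+o_P(\tau).$$

*Index $i$.* For $A\succ0$, $1/(v'A^{-1}v)=\min_{u'v=1}u'Au$. If $u'v=1$, then $z=(u'S_iu)^{1/2}\ge\sqrt{n/\tau}$, and
$$u'S_i(v)u\ge z^2-2\zeta_iz+\sum_{j\ne i}g_j^2\ge z^2\big(1-2\zeta_i\sqrt{\tau/n}\big)+\sum_{j\ne i}g_j^2 .$$
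The minimum over such $u$ is therefore at least $(n/\tau)(1+\tau+o_P(\tau))$. Since $r_i=(1+O(\rho))\varepsilon_i$, this gives $q_i(v)/q_i\le(1+\tau)^{-1}+o_P(\tau)$. As $h_i\ge1/2$,
$$\log\frac{1+q_i(v)}{1+q_i}\le h_i\Big(\frac{q_i(v)}{q_i}-1\Big)\le-\frac{\tau}{2(1+\tau)}+o_P(\tau).$$

Inserting these bounds in (1) yields
$$2(V_n(v)-\hat U_n^o)\ge\tau\Big\{\frac1{2(1+\tau)}-\frac CK-o_P(1)\Big\}.$$
Since $\tau$ is bounded, a sufficiently large $K$ makes the right side positive with probability tending to one. ■

### A.4 Proof of Lemma 4.3

Set $q_i=\infty$ when $S_i$ is singular, which a.s. happens for only finitely many $n$.

(i) There is $\eta>0$ such that, for infinitely many $n$, the event $\{q_n^*\ge\eta,\ S_j\succeq cnI\text{ for all }j\}$ has probability at least $\eta$. On this event choose $i$ with $q_i\ge\eta$ and put $u=S_i^{-1}\varepsilon_i$, so that $u'\varepsilon_i=u'S_iu=q_i$.

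Fix an integer $k\ge3K/\eta$. Independently of the data, draw a uniform subset $I\subset\{1,\dots,n\}$ of size $n_1=\lfloor n/k\rfloor$. It contains $i$ with probability $n_1/n$. Given this, Markov's inequality shows that $\sum_{j\in I\setminus\{i\}}(u'\varepsilon_j)^2\le2q_i/k$ with probability at least $1/2$. Also $u'\Psi u\le q_i/k$ for large $n$.

By the Cauchy–Schwarz inequality, the value of $q_i$ computed within $I$ is then at least $q_i^2/(3q_i/k)\ge K$. The subsample is i.i.d., so $\mathbb P(q_{n_1}^*\ge K)\ge\eta n_1/(2n)$, which tends to $\eta/(2k)$.

(ii) Let $X_n=\|\varepsilon_n\|^2$ and $T_n=1+\operatorname{tr}\Psi+\sum_{j\le n}X_j$, so that $q_{n+1}^*\ge X_{n+1}/T_n$. That such a ratio is unbounded when $\mathbb EX=\infty$ is due to Kesten [16]. We include a short proof.

Put $\bar F(t)=\mathbb P(X>t)$ and $\phi(t)=\mathbb E\min(X,t)$. The function $\phi$ is concave and unbounded, with right derivative $\bar F$. On the event that $X_{n+1}\le KT_n$ eventually, the conditional Borel–Cantelli lemma gives $\sum_n\bar F(KT_n)<\infty$. On the same event, for large $n$,
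$$\log\frac{\phi(KT_{n+1})}{\phi(KT_n)}\le K\bar F(KT_n)\frac{\min(X_{n+1},KT_n)}{\phi(KT_n)} .$$
The right side has conditional mean $K\bar F(KT_n)$, so it is a.s. summable on that event. Then $\phi(KT_n)$ is bounded, although $T_n\to\infty$. The event therefore has probability zero. ■

### A.5 Proof of Theorem 5.1

*Step 1: the extreme errors.* Under $H_5$, the point process of the $\varepsilon_i/a_n$ converges to that of the $\xi_k$ [17, Chapter 6]. With $w_i=\|\varepsilon_i\|^2/a_n^2$, Karamata's theorem gives
$$\lim_{\eta\to0}\limsup_n\mathbb E\sum_iw_i1_{\{w_i\le\eta\}}=0.\tag{A7}$$
Hence the $\varepsilon_i/a_n$, ordered by decreasing norm, converge in law to $(\xi_k)$ in $\ell^2$.

There are $d$ linearly independent directions around each of which every open cone contains infinitely many $\xi_k$. Thus a.s. all the $\Gamma_k$ exist, and they converge to $\Gamma$. Put $\Gamma^n=a_n^2S^{-1}$ and $\Gamma_i^n=a_n^2S_i^{-1}$. For large $n$, outside an event of arbitrarily small probability, all these matrices lie in a fixed compact set $\mathcal K$ of positive definite matrices.

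We work on the event where they do, and remainders are uniform in $i$ and $\theta$. On this event
$$\Gamma_i^n-\Gamma^n=a_n^{-2}\Gamma_i^n\varepsilon_i\varepsilon_i'\Gamma^n=O(w_i).\tag{A8}$$
Moreover, the numbers $\omega_i=w_i+(1+\|\varepsilon_i\|)/n$ have a bounded sum.

*Step 2: expansion at fixed $\theta$.* We have $D=n(B+o(1))$, $\max_i\|D_i\|=o(n)$ and $n=o(a_n^2)$. Hence
$$\frac{a_n^2}nF=\operatorname{tr}(\Gamma^nB)+o(1),\qquad\frac{a_n^2}nF_i=\operatorname{tr}(\Gamma_i^nB)+o(1).\tag{A9}$$
Their difference needs a summable remainder. We use the identity
$$F_i-F=\log\frac{|S_i+D-D_i|}{|S_i+D|}+\int_0^1\operatorname{tr}\big[(S_i+tD)^{-1}\varepsilon_i\varepsilon_i'(S+tD)^{-1}D\big]dt .$$
By (A8), the two terms on the right, multiplied by $a_n^2/n$, are respectively $-n^{-1}\operatorname{tr}(\Gamma^nD_i)+o(\omega_i)$ and $\operatorname{tr}[(\Gamma_i^n-\Gamma^n)B]+o(w_i)$. Since $2(\ell_i-\ell_i^o)=(N-1)(F_i-F)-F$,
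$$\frac{2a_n^2}{n^2}(\ell_i(\theta)-\ell_i^o)=\operatorname{tr}[(\Gamma_i^n-\Gamma^n)B(\theta)]-\frac1n\operatorname{tr}[\Gamma^n(D_i(\theta)+B(\theta))]+o(\omega_i).\tag{A10}$$

*Step 3: the fitted functions.* By compactness and $H_6$, $A\mapsto b_A$ is continuous for the supremum norm. For each $\eta>0$, it follows that $\operatorname{tr}(AB(\theta))-m(A)$ is bounded away from zero on $\{A\in\mathcal K,\ \|b(\cdot,\theta)-b_A\|_\infty\ge\eta\}$. As $n^2/a_n^2\to\infty$, (A9) and $H_4$ give, in both versions,
$$\int\|b(\cdot,\theta)-b_{\Gamma_i^n}\|_\infty\,d\Pi_i=o(1),\qquad\int\|b(\cdot,\theta)-b_{\Gamma^n}\|_\infty\,d\Pi_\bullet=o(1).\tag{A11}$$
They also give the Laplace estimates
$$-\frac{2a_n^2}{n^2}\log\!\int\! e^{-NF/2}d\Pi=m(\Gamma^n)+o(1),\qquad-\frac{2a_n^2}{n^2}\log\!\int\! e^{-(N-1)F_i/2}d\Pi=m(\Gamma_i^n)+o(1).\tag{A12}$$

*Step 4: summation.* The left side of (4) is $\sum_i\tilde u_i$, where $\tilde u_i=2a_n^2(u_i-\ell_i^o)/n^2$. Fix $\eta>0$. At most $C/\eta$ indices have $w_i>\eta$. For them
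$$\tilde u_i=\Delta(\Gamma_i^n,\Gamma^n)+o(1),$$
by (2) and (A12) in the exact version, and by (A10) and (A11) in the analytic one.

For the other indices, let $\theta^*$ minimize $\operatorname{tr}(\Gamma^nB(\theta))$. By (A8) and uniform continuity, $\|b_{\Gamma_i^n}-b_{\Gamma^n}\|_\infty\le\psi(\eta)$, where $\psi(\eta)\to0$ as $\eta\to0$. Applying (A10) and (A11) to both bounds of Lemma 3.1 gives
$$\tilde u_i=-\frac1n\operatorname{tr}[\Gamma^n(D_i(\theta^*)+B(\theta^*))]+O(w_i)+O\big((\psi(\eta)+o(1))\omega_i\big).$$
The leading terms sum to $-2m(\Gamma^n)+o(1)$, because $\delta_n\to0$ and only boundedly many indices are omitted. Also $0\le\Delta(\Gamma_i^n,\Gamma^n)\le Cw_i$. Letting $n\to\infty$ and then $\eta\to0$, and using (A7),
$$\sum_i\tilde u_i=\sum_i\Delta(\Gamma_i^n,\Gamma^n)-2m(\Gamma^n)+o_P(1).$$
The main term is a function of $\Psi/a_n^2$ and of the rescaled errors in $\ell^2$. It is a.s. continuous at $(0,(\xi_k))$, since its summands are continuous and locally bounded by a constant times the squared norms of the points. The continuous mapping theorem gives (4), jointly in the models.

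*Step 5: the other criteria.* By (A9) and (A12), AIC, BIC and minus twice the log marginal likelihood each equal a term common to all models plus $(n^2/a_n^2)(m(\Gamma^n)+o_P(1))$. The penalties are negligible because $n^2/a_n^2$ grows like a power of $n$. The splitting of Step 4 also gives
$$\mathrm{CV}_I-\sum_i\|\varepsilon_i\|^2=\sum_i\operatorname{tr}D_i(\hat\theta_{[i]})=n(\operatorname{tr}B_{\Gamma^n}+o_P(1)).$$
Under the stated ordering, $m^2(A)-m^1(A)$ and $\operatorname{tr}(B_A^2-B_A^1)$ are positive and continuous, hence bounded away from zero on $\mathcal K$. ■

### A.6 Proof of Corollary 5.2

We use a consequence of the multivariate Mecke formula. Suppose that an event occurs for the process enlarged by points $z_1,\dots,z_r$, on a set of positive $\mathbb P\otimes\mu^{\otimes r}$-measure. Then it has positive probability for the original process.

Take small neighbourhoods $O_1,\dots,O_d$ of $d$ linearly independent points in the support of $\mu$. Each $RO_j$, $R>0$, has positive measure. Work on an event $\{\|\Xi\|\le C\}$ of positive probability, with $z_j\in RO_j$. Put $A_r=(\Xi+\sum_{j\le r}z_jz_j')^{-1}$. Then $A_0\succeq cI$ and $A_d\preceq CR^{-2}I$.

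(i) For a wrong model, $m(A_0)\ge c$ and $m(A_d)\le CR^{-2}$. For $R$ large, some $r\le d$ therefore satisfies $m(A_{r-1})>3m(A_r)$, and one fixed $r$ does so on a set of positive measure. All the terms $\Delta$ in (4) are nonnegative. The process enlarged by $z_1,\dots,z_r$ thus has $L\ge m(A_{r-1})-3m(A_r)>0$. A correct model has $L=0$, and the portmanteau theorem applies.

(ii) Add all $d$ points, and let $A^{(j)}$ be the inverse matrix obtained when $z_j$ is removed. Let $v_j$ be a unit vector orthogonal to the other $d-1$ added points. The Cauchy–Schwarz inequality gives $A^{(j)}\succeq v_jv_j'/(v_j'\Xi v_j)$. The choice of the $O_j$ ensures $\sum_jv_jv_j'\succeq cI$, uniformly in $R$. Hence
$$W\preceq(d+2)A_d-\sum_jA^{(j)}\preceq(CR^{-2}-c)I\prec0$$
for $R$ large. On $\{W\prec0\}$, (5) gives $L^1<\dots<L^J$. ■

### A.7 Proof of Theorem 6.1

The leave-one-out treatment of leverages below is standard for elliptical data; see [18].

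Differences of analytic scores are invariant under invertible linear maps of the responses. We may thus take $\Sigma=I$ and $v=\sqrt t\,e_1$. Let $\tilde z_i$ consist of the last $d-1$ coordinates of $z_i$, let $X$ have rows $\sigma_i\tilde z_i'$, and put $P=I-X(X'X)^{-1}X'$. Let $r\in\mathbb R^n$ have entries $\sigma_iz_{i1}+\sqrt t\,g(x_i)$, and put $\hat r=Pr$. Schur complements and the least squares deletion formula turn (1) into
$$2\hat U_n(t)=\Phi_n(X)-\log\|\hat r\|^2+\frac{n+d}n\sum_i\log\Big(1-\frac{\hat r_i^2}{P_{ii}\|\hat r\|^2}\Big),\tag{A13}$$
where $\Phi_n(X)$ does not depend on $t$.

Define
$$R_i=\Big(\sum_{k\ne i}\sigma_k^2\tilde z_k\tilde z_k'\Big)^{-1},\qquad Q_i=R_i\Big(\sum_{k\ne i}\sigma_k^4\tilde z_k\tilde z_k'\Big)R_i,$$
and define $R,Q$ in the same way from the full sums. The Sherman–Morrison formula gives
$$P_{ii}=\frac1{1+\sigma_i^2\tilde z_i'R_i\tilde z_i},\qquad\sum_kP_{ik}^2\sigma_k^2=P_{ii}^2\sigma_i^2(1+\tilde z_i'Q_i\tilde z_i).\tag{A14}$$

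By the usual bounds on the extreme singular values of a Gaussian matrix, $R,Q$ and all the $R_i,Q_i$ have norm at most $C/n$, outside an exponentially unlikely event. The differences $R_i-R$ and $Q_i-Q$ have rank at most 3. Since $\tilde z_i$ is independent of $(R_i,Q_i)$, concentration of Gaussian quadratic forms and a union bound give, uniformly in $i$,
$$\tilde z_i'R_i\tilde z_i=\operatorname{tr}R+o_P(1),\qquad\tilde z_i'Q_i\tilde z_i=\operatorname{tr}Q+o_P(1).$$

The identity $\sum_iP_{ii}=n-d+1$ then forces $\operatorname{tr}R\to\kappa$ in probability. Next sum the second identity in (A14) over $i$. Using $\sum_iP_{ik}^2=P_{kk}$ and $\sigma^2(1-H)=H/\kappa$, we obtain
$$1+\operatorname{tr}Q\to\omega:=\gamma/\mathbb E[H(1-H)].$$

Given $X$ and the $\sigma_i$, the entries of $r$ are independent, centred and uniformly sub-Gaussian, with variances $\sigma_i^2+t$. Quadratic forms in $r$ with bounded operator norm therefore have conditional variance $O(n)$, and $\max_i\hat r_i^2=O_P(\log n)$. Computing conditional means by (A14) gives, in probability,
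$$\frac{\|\hat r\|^2}n\to\frac\gamma\kappa+t(1-\gamma)=\frac\gamma\kappa(1+w),\qquad\frac1n\sum_i\frac{\hat r_i^2}{P_{ii}}\to\frac{\omega\gamma}\kappa+t=\frac\gamma\kappa\Big(\omega+\frac w{1-\gamma}\Big).$$
The logarithms in the sum in (A13) can be linearized. Subtracting the value at $t=0$,
$$2(\hat U_n(t)-\hat U_n(0))\to-\log(1+w)+(1+\gamma)\Big(\omega-\frac1{1-\gamma}\Big)\frac w{1+w}.$$

Since $\mathbb E[H(1-H)]=\gamma(1-\gamma)-\operatorname{Var}H$, the coefficient of $w/(1+w)$ is $\beta$, and $\beta>1$ exactly when $\operatorname{Var}H>\gamma(1-\gamma)^2/2$. The derivative of the limit in $w$ is $(\beta-1-w)/(1+w)^2$, which gives the statements on ranking. ■
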